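# On the Complexity of the k-means Method for Smooth Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arthur and Vassilvitskii proved that `k-means` takes polynomially many iterations on $n$ independent points of bounded density, provided the dimension is $d=\Omega(n/\log n)$. They asked whether the restriction on $d$ can be removed. For spherical Gaussians it can. We show that in general it cannot, and we determine the complexity in every dimension up to logarithmic factors in the exponent. It is polynomial for $d=O(\log n)$, superpolynomial beyond that, peaks at $2^{n^{1/3+o(1)}}$, and becomes polynomial again at $d=n/\log^{2+o(1)}n$. The lower bound holds for independent samples from a single distribution. We also show that its slow starting configurations are hard to find. Under a standard lattice assumption, Gaussian noise in $n^{\epsilon}$ coordinates makes `k-means` fast from every efficiently computable start.

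## 1 Introduction

The `k-means` method of Lloyd [11] clusters $n$ points in $\mathbb R^d$ by alternating two operations: every point joins its nearest center, and every center moves to the mean of its points. The method usually stops quickly, although some inputs make it run for exponentially many iterations.

The accepted explanation is that slow inputs need exact geometry, which noise destroys. It is then natural to ask what the noise must satisfy. Arthur and Vassilvitskii [3] proposed a simple condition. They call a distribution *$C$-smooth* if every ball of radius $\epsilon$ has mass at most $(\epsilon/C)^d$. For independent $C$-smooth points of diameter $D$, their proof gives a bound of
$$O\big(n^{2+2/d}\,2^{4n/d}(D/C)^2\big)$$
iterations with high probability, from every start. This is polynomial for $d=\Omega(n/\log n)$, and they left the other dimensions open.

**Related Work** The first superpolynomial worst-case bound, $2^{\Omega(\sqrt n)}$, is also from [3]. Vattani [18] improved it to $2^{\Omega(n)}$ in the plane.

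Later smoothed analyses, in the sense of Spielman and Teng [15], concentrated on spherical Gaussian noise of variance $\sigma^2$. Bounds polynomial in $1/\sigma$ and in $n^k$ [4] or $n^{\sqrt k}$ [12] came first. Bounds of the latter kind extend to Bregman divergences and their associated perturbations [13]. Arthur, Manthey and Röglin [2] then proved the polynomial bound $O(n^{34}k^{34}d^8\log^4(n)/\sigma^6)$.

Their analysis uses the small-ball condition together with further properties of Gaussians, concerning slabs and projections. For some other heuristics, such as 2-opt in fixed dimension [6], a density bound alone is known to suffice. To our knowledge, this was unknown for `k-means` even in the plane, and no smooth distribution was known to be a counterexample in any dimension.

**Our Results** Scale the data to lie in the unit ball. As in [2, 3], we consider the worst start: $T(X)$ denotes the largest number of iterations on $X$ over all $k$ and all initial centers. Throughout, let
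$$r=1+\big\lceil\sqrt{n/d}\,\big\rceil .$$

**Theorem 1.1.** *Fix a sufficiently small constant $C>0$.*

1. *If $X$ consists of $n$ independent points with $C$-smooth distributions on the unit ball, then with probability $1-O(1/n)$,*
$$T(X)\le n^{O(1)}\,2^{O(\min\{d,\ r\log r\})}.$$
2. *If $\min\{d,\ r/\log r\}=\omega(\log n)$, there is a $C$-smooth distribution on the unit ball for which $n$ independent samples satisfy, with probability $1-o(1)$,*
$$T(X)\ge 2^{\Omega(\min\{d,\ r/\log r\})}.$$

Thus the complexity first rises and then falls as the dimension grows.

| Dimension | Iterations for the worst smooth distribution |
|---|---|
| $d=O(\log n)$ | polynomial |
| $\omega(\log n)\le d\le n^{1/3}/\log n$ | $2^{\Theta(d)}$ |
| $n^{1/3}/\log n\le d\le o\big(n/(\log n\log\log n)^2\big)$ | $2^{(n/d)^{1/2+o(1)}}$, superpolynomial |
| $d=\Omega\big(n(\log\log n/\log n)^2\big)$ | polynomial |

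The underlying theorems allow $C$ to vary. In particular, in every fixed dimension `k-means` is polynomial in $n$ and the density bound.

The lower bound uses $\Theta(n)$ centers, chosen after the sample is drawn. Choosing them requires solving random subset-sum problems, and our last result shows that some such difficulty is unavoidable. Suppose that lattice problems are hard to approximate within polynomial factors, and that $n^{\Omega(1)}$ coordinates carry Gaussian noise of variance $\sigma^2$, with $D/\sigma$ polynomially bounded. Then every polynomial-time seeding rule leads to $O(n^{4+\epsilon}(D/\sigma)^2)$ iterations, for every $\epsilon>0$. For $d=n^{\Omega(1)}$, this covers both the usual Gaussian model and the distribution in Theorem 1.1(2).

Section 3 proves the lower bound. Sections 4.1 and 4.2 prove the two halves of the upper bound, and Section 4.3 treats efficient seeding. Section 5 lists open problems.

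## 2 Preliminaries

Logarithms are to base 2, $B$ is the unit ball, and $n\ge2$. We write $c(S)$ for the mean of a set $S$ of data points and $\mathbf 1_S\in\mathbb R^n$ for its indicator vector.

An iteration of `k-means` assigns each point to its nearest center, discards empty clusters, and replaces each center by the mean of its cluster. We count iterations until the partition stops changing. Following [3], a *means configuration* is a data set together with initial centers.

**Definition 2.1.** *A* $C$-smooth sample *consists of $n$ independent points, each with its own $C$-smooth distribution on $B$.*

By Lebesgue differentiation, a distribution is $C$-smooth exactly when it has a density bounded by $C^{-d}/\mathrm{vol}(B)$. In a smooth sample, almost surely $\|x-c(S)\|\ne\|x-c(S')\|$ for every data point $x$ and all nonempty $S\ne S'$, because the difference of squares is a nonzero polynomial in the data. We assume this whenever we discuss such a sample.

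The *potential* of a partition is $\phi=\sum_j\sum_{x\in S_j}\|x-c(S_j)\|^2$. It is at most $n$ for data in $B$. A *step* is an iteration, other than the first, that changes the partition and discards no cluster. If a step changes clusters $S_j$ with means $c_j$ into clusters $S'_j$ with means $c'_j$, then $\phi$ decreases by
$$\sum_{x\text{ moves from }i\text{ to }j}\big(\|x-c_i\|^2-\|x-c_j\|^2\big)+\sum_j|S'_j|\,\|c'_j-c_j\|^2. \tag{1}$$
Every term is nonnegative, and no partition is repeated. A *window* is a sequence of consecutive iterations that are all steps.

**Lemma 2.1.** *If $X\subset B$ and every window of $\ell$ steps decreases $\phi$ by at least $\Delta$, then $T(X)\le \ell n(1+1/\Delta)$.*

*Proof.* After the first iteration, at most $n-1$ iterations discard a cluster. They divide the steps into at most $n$ runs. Cut each run into windows of length $\ell$ and a remainder of at most $\ell-1$ steps. There are at most $n/\Delta$ full windows. □

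## 3 Lower Bounds

This section proves the following theorem.

**Theorem 3.1.** *There is a constant $c>0$ with the following property. Suppose $C\le c$, $d\ge(\log n)/c$, and the integer $L$ satisfies*
$$\log n\le L\le c\,d\log(1/C),\qquad d\,(L\log L)^2\le c\,n .$$
*Then there is a $C$-smooth distribution on $B$ for which $n$ independent samples have $T(X)\ge2^L$ with probability $1-O(1/L)$.*

Theorem 1.1(2) follows by taking $L$ to be a small multiple of $\min\{d,r/\log r\}$.

Smoothness permits four coordinates to be exponentially precise if the others are noisy. We place a slow configuration in those four. We then replace each of its points by a group of sample points whose noise cancels. The spread reduction in [3, Proposition 3.6] uses such cancellation, with pairs of opposite vectors supplied by an adversary. Here the groups must be found inside a random sample.

### 3.1 A counter with margins

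Say that an iteration has *margin* $\gamma$ if each data point's squared distance to its nearest center is smaller, by at least $\gamma$, than its squared distance to every other center.

**Lemma 3.2.** *For every $L$ there is a means configuration in the unit ball of $\mathbb R^4$, with $O(L)$ data points counted with repetition, that takes at least $2^L$ iterations. The first $2^L$ iterations discard no cluster and have margin $2^{-O(L)}$.*

The configuration is a chain of gadgets, each of which runs the next one twice. This idea is from [3, 18]. Because we need explicit control of the margin, we give a complete construction in Appendix A.

### 3.2 Cancelling the noise

The next lemma uses a second-moment calculation of the kind familiar from vector balancing [16]. Since we need subsets rather than signed sums, that calculation alone gives a very small success probability. We combine it with concentration, an idea due to Frieze [8], and repeat.

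**Lemma 3.3.** *There is a constant $K$ such that the following holds whenever $0<\delta\le1/2$ and $N\ge Kd\log(N/\delta)$. Let $J=1+\lceil\log\log N\rceil$. Among $2JN$ independent standard Gaussian vectors in $\mathbb R^d$, with probability at least $1/10$ some $JN$ have a sum of length at most $\delta$.*

*Proof.* We first study one batch of vectors. Let $Y$ be a standard Gaussian $d\times N$ matrix. Fix a target $t\in\mathbb R^d$ whose *size* $b=(\|t\|+1)^2/N$ is at most $N/100$. Put
$$F=\min_{s\in\{\pm1\}^N}\|Ys-t\|.$$
We claim that
$$\Pr[F\le\delta]\ge\tfrac12e^{-b^2/N}. \tag{2}$$

Let $Z$ count the sign vectors $s$ with $\|Ys-t\|\le\delta$. Each has this property with the same probability $p\ge(\delta/2N)^de^{-b/2}\ge2^{-N/2}$.

Suppose $\rho=\langle s,s'\rangle/N$ lies in $(-1,1)$. At points $u,v$ within $\delta$ of $t$, the joint density of $(Ys,Ys')$ divided by the product of its marginals is
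$$(1-\rho^2)^{-d/2}\exp\frac{2\rho\langle u,v\rangle-\rho^2(\|u\|^2+\|v\|^2)}{2N(1-\rho^2)}\ \le\ (1-\rho^2)^{-d/2}e^{b|\rho|}.$$
We bound $\mathbb EZ^2/(\mathbb EZ)^2$ by averaging over uniform $s,s'$, in three ranges.

- For $|\rho|\le1/2$, the ratio is at most $e^{d\rho^2+b|\rho|}\le e^{N\rho^2/3+b^2/N}$. Since $\sqrt N\rho$ is 1-subgaussian, this range contributes at most $\sqrt3\,e^{b^2/N}$.
- The range $1/2<|\rho|<1$ contributes at most $2e^{-N/8}N^{d/2}e^b$.
- The case $|\rho|=1$ contributes at most $2^{1-N}/p$.

For large $K$ the total is at most $2e^{b^2/N}$. The inequality $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$ gives (2).

The function $F$ is $\sqrt N$-Lipschitz in $Y$. Gaussian concentration [5] therefore bounds each of $\Pr[F\ge\mathbb EF+u\sqrt N]$ and $\Pr[F\le\mathbb EF-u\sqrt N]$ by $e^{-u^2/2}$. The lower tail and (2) give $\mathbb EF\le\sqrt2\,b+O(\sqrt N)$. By the upper tail, with probability at least $1-1/N$ the best residual $t-Ys$ has size
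$$b'\le4b^2/N+O(\log N)\le\max\{8b^2/N,\ \sqrt N\}. \tag{3}$$

Now arrange the given vectors in pairs $z_i,z'_i$. Set
$$y_i=(z_i-z'_i)/\sqrt2,\qquad t_0=-\sum_i(z_i+z'_i)/\sqrt2 .$$
The $y_i$ are independent standard Gaussians, independent of $t_0$. Choosing one vector from each pair gives the sum $(\sum_is_iy_i-t_0)/\sqrt2$, where we may choose the signs $s_i$ freely.

By Markov's inequality, with probability at least $0.9$ the size of $t_0$ is at most $22Jd\le N/100$. Divide the $y_i$ into $J$ batches of $N$. Process them in turn, giving each batch the previous residual as its target. By (3), each batch squares our bound on $8b/N$ until $b\le\sqrt N$, and this inequality then persists. It therefore holds after $J-1$ batches, except with probability $J/N$.

By (2), the last batch then succeeds with probability at least $1/(2e)$. Finally, $0.9\,(1-J/N)/(2e)\ge1/10$. □

### 3.3 A slow smooth distribution

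*Proof of Theorem 3.1.* Scale the configuration of Lemma 3.2 into the ball of radius $1/20$. Let $p_1,\dots,p_M$ be its points, so that $M=O(L)$. Let $\gamma=2^{-O(L)}\le1/100$ be its margin, and put $\delta=\gamma/100$. Let $\nu_0$ be the distribution of
$$(p_a+\xi,\ z)\in\mathbb R^4\times\mathbb R^{d-4}.$$
Here the *label* $a$ is uniform in $\{1,\dots,M\}$, the vector $\xi$ is uniform in the ball of radius $\delta$, and $z$ is a centered Gaussian with covariance $I/(4(d-4))$. All three are independent.

Since $d\ge(\log n)/c$, standard Gaussian tail bounds show that with probability $1-O(1/n)$, a sample of size $n$ satisfies
$$\big|\|z_i\|^2-\tfrac14\big|\le0.01\quad\text{and}\quad|\langle z_i,z_j\rangle|\le0.01\qquad\text{for all }i\ne j. \tag{4}$$
Such a sample lies in $B$. Let $\nu$ be $\nu_0$ conditioned on $B$. The laws of $n$ samples from $\nu$ and from $\nu_0$ differ by $O(1/n)$ in total variation, so we may analyze the latter.

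The density of $\nu$ is at most $2\delta^{-4}(2d/\pi)^{d/2}$, and $\mathrm{vol}(B)\le(2\pi e/d)^{d/2}$. The product of these is at most $2^{O(L)}4^d$, which is at most $C^{-d}$ when $c$ is small. Hence $\nu$ is $C$-smooth.

With probability $1-O(1/n)$, every label occurs at least $n/(2M)$ times. Apply Lemma 3.3 in dimension $d-4$, with $N$ a large constant multiple of $dL$. Its hypothesis holds because $\log N\le\log n\le L$, and we have $J=O(\log L)$. Since $d(L\log L)^2\le cn$, each label has enough points for $\lceil20\log L\rceil$ independent attempts. The probability that all attempts fail for some label is at most $M/L^2=O(1/L)$.

We thus obtain groups $G_1,\dots,G_M$ of the same size, where $G_a$ consists of points labelled $a$ and its mean $z$-vector has length at most $\delta$.

For each initial center $c_j$ of the counter, place a *main* center at $(c_j,0)$. Also place one center on each sample point outside the groups. We claim that for $2^L$ iterations those points remain singletons, while all of $G_a$ joins the main cluster corresponding to the cluster of $p_a$.

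Assume this has held so far, and let $c_j$ be the counter's current centers. The groups have equal sizes, so the $j$th main center is within $2\delta$ of $(c_j,0)$. Its squared distance from a point $(p_a+\xi,z)\in G_a$ is therefore within $7\delta$ of
$$\|p_a-c_j\|^2+\|z\|^2.$$
As $14\delta<\gamma$, the nearest main center is the claimed one. By (4), its squared distance is below $0.3$, whereas the squared distance to every singleton is at least $0.46$. Each singleton is at distance zero from its own center and at positive distance from all others. This proves the claim and the theorem. □

## 4 Upper Bounds

All three upper bounds start from the observation that a small decrease in $\phi$ forces approximate linear relations among the data. In low dimensions we find a relation with small support. In high dimensions we find many independent relations. For efficient seeding, we show that even one relation is hard to compute.

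### 4.1 Low dimensions

We use the transition graphs and approximate centers of Arthur, Manthey and Röglin [2], who also treated close centers, balanced clusters and small degrees separately. A change of variables along a spanning forest takes the place of their Gaussian estimates.

Let $\Lambda=n(2/C)^d$ and $\theta=\Lambda^{-K}$, where $K$ is a sufficiently large absolute constant. Constants hidden in $O(\cdot)$ do not depend on $K$ until the end of this subsection. Each point of a $C$-smooth sample lies within $\eta$ of a fixed hyperplane with probability at most $\Lambda^{O(1)}\eta$.

**Lemma 4.1.** *With probability at least $1-1/(2n)$, none of the following occurs.*

- *(E1) Some nonzero integer vector $w$, with at most $200d$ nonzero entries, each of absolute value at most $200d$, has $\|\sum_xw_xx\|\le\theta^{1/3}$.*
- *(E2) Some $3d$ data points lie within $\theta^{1/3}$ of one hyperplane.*
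- *(E3) Some distinct data points $x,y,z$ have $\big|\|x-y\|-\|x-z\|\big|\le4\theta$.*

*Proof.* Write $\eta=\theta^{1/3}$. In (E1) there are $\Lambda^{O(d)}$ vectors $w$. Each gives an event of probability at most $(\eta/C)^d$, as one sees by fixing all but one point of its support.

For (E2), round the unit normal and the offset to $\eta$-nets. This leaves $O(1/\eta)^{d+1}$ hyperplanes and increases the distance to at most $3\eta$. The probability is at most
$$n^{3d}\,O(1/\eta)^{d+1}\,(\Lambda^{O(1)}\eta)^{3d}\le(\Lambda^{O(1)}\eta)^d .$$

In (E3), once $x$ and $y$ are fixed, $z$ must lie in a spherical shell of radius at most 3 and thickness at most $8\theta$. The total probability is at most $\Lambda^{O(1)}\theta$. □

Call a step *slow* if it decreases $\phi$ by at most $\theta^2/n$. Its *transition graph* has a vertex for each cluster and a directed edge for each point that moves. Degrees count edges in both directions.

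Let $u_j=\mathbf 1_{S'_j}-\mathbf 1_{S_j}$ and $b_j=\sum_xu_{jx}$. Vertex $j$ is *balanced* if $b_j=0$. By (1), a slow step satisfies
$$\Big\|\sum_xu_{jx}\,x-b_jc_j\Big\|=|S'_j|\,\|c'_j-c_j\|\le\theta. \tag{5}$$
Also, for an edge $x$ between $i$ and $j$, the squared distances from $x$ to $c_i$ and $c_j$ differ by at most $\theta^2$. The distances themselves therefore differ by at most $\theta$.

**Lemma 4.2.** *If (E1)–(E3) do not occur, every slow step has the following properties.*

1. *Any two centers are more than $\sqrt\theta$ apart.*
2. *No vertex has degree 1.*
3. *Every balanced vertex of positive degree has degree greater than $200d$.*
4. *Two adjacent vertices of degree 2 form an entire component.*

*Proof.* (1) Suppose $\|c_i-c_j\|\le\sqrt\theta$. Each of $S'_i,S'_j$ lies on one side of the bisector of $c_i$ and $c_j$, and by (5) its mean is within $2\sqrt\theta$ of that bisector. All their points are therefore within $2n\sqrt\theta\le\theta^{1/3}$ of it. Since (E2) fails, $|S'_i|+|S'_j|<3d$. But $\|c'_i-c'_j\|\le3\sqrt\theta$, so $w=|S'_j|\mathbf 1_{S'_i}-|S'_i|\mathbf 1_{S'_j}$ witnesses (E1).

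(2) If $x$ is the only edge at $j$, then $\|x-c_j\|\le\theta$ by (5). Its other end $i$ has $\|x-c_i\|\le2\theta$, contradicting part 1.

(3) Otherwise $u_j$ witnesses (E1), by (5).

(4) Let the edges at $i$ be $x,y$, and let those at $j$ be $x,z$. By part 3, $|b_i|=|b_j|=2$. So $c_i$ and $c_j$ are within $\theta/2$ of $(x+y)/2$ and $(x+z)/2$ respectively. It follows that $\big|\|x-y\|-\|x-z\|\big|\le4\theta$. Since (E3) fails, $y=z$. □

**Lemma 4.3.** *With probability at least $1-1/n$, (E1)–(E3) do not occur, and every component of the transition graph of every slow step has fewer than $100d$ edges.*

*Proof.* Assume that (E1)–(E3) do not occur, and consider a component with $m\ge100d$ edges. By Lemma 4.2, the reciprocals of the degrees at the two ends of any edge sum to at most $\frac12+\frac13$. The component therefore has at most $5m/6$ vertices.

Call its balanced vertices *roots*. If there are none, make one arbitrary vertex a root. In both cases there are at most $m/(100d)$ roots. Choose a spanning forest with one root in each tree. At least $m/6$ edges lie outside the forest.

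For a root $j$, let $\hat c_j$ be a nearest point to $c_j$ in a fixed $\theta$-net of $B$ of size at most $(3/\theta)^d$. For any other vertex, let
$$\hat c_j=\frac1{b_j}\sum_xu_{jx}\,x. \tag{6}$$
In both cases $\|\hat c_j-c_j\|\le\theta$. For an edge $x$ between $i$ and $j$, the squared distances from $x$ to $\hat c_i$ and $\hat c_j$ thus differ by at most $11\theta$. Consequently:

(∗) Every $\hat c_j$ lies in $2B$. For every edge $x$ between $i$ and $j$, we have $\|\hat c_i-\hat c_j\|\ge\sqrt\theta/2$, and $x$ lies within $11\sqrt\theta$ of the bisector of $\hat c_i$ and $\hat c_j$.

Fix the graph, with its edges labelled by indices of data points, and fix the net points. Then (∗) is an event about $m$ independent points. We bound its volume in $B^m$.

Keep the points outside the forest as variables, and replace the forest points by the vectors (6). Match each non-root vertex with the edge to its parent. Ordered from the leaves upward, this substitution is triangular with diagonal entries $\pm1/b_j$. Its inverse has Jacobian $\prod_j|b_j|^d\le2^{2md}$.

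In the new variables, each $\hat c_j$ ranges over $2B$. Once these are fixed, each point outside the forest is confined to a fixed slab in $B$. Multiplying by the density bounds gives
$$\Pr[(*)]\le\Lambda^{O(m)}\theta^{m/12}.$$

There are $n^{O(m)}$ labelled graphs and at most $(3/\theta)^{m/100}$ choices of net points. The sum over $m$ of $(\Lambda^{O(1)}\theta^{1/12-1/100})^m$ is at most $1/(2n)$ for large $K$. □

The next fact is a version of the lemma on epochs in [2, 13]. We include a proof.

**Lemma 4.4.** *In every window of four steps, some cluster takes three different values.*

*Proof.* Suppose not, and number the partitions $0,\dots,4$. Fix a point $x$ that moves. Every cluster that $x$ visits has exactly one value containing $x$ and one omitting it. The location of $x$ thus determines the values of all these clusters, and hence the next location of $x$. In particular, $x$ moves in the first step, since otherwise it never would.

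Rank the clusters visited by $x$ by the distance from $x$ to the mean of the value omitting $x$. When $x$ moves, it joins the best-ranked cluster other than its current one, which is one of the top two. Its locations at times $1,\dots,4$ are therefore an orbit of a map on a two-element set, and so they agree at times 2 and 4. Hence partitions 2 and 4 coincide, which is impossible. □

**Theorem 4.5.** *A $C$-smooth sample has $T(X)\le n^{O(1)}(2/C)^{O(d)}$ with probability at least $1-1/n$.*

*Proof.* Assume the conclusion of Lemma 4.3, and suppose that a window consists of four slow steps. By Lemma 4.4, some cluster has three distinct successive values $S,S',S''$, ignoring steps in which it does not change. Put $u=\mathbf 1_{S'}-\mathbf 1_S$ and $v=\mathbf 1_{S''}-\mathbf 1_{S'}$.

These vectors are linearly independent, since no three vertices of a cube are collinear. Each has fewer than $100d$ nonzero entries. Their sums $b_u,b_v$ are nonzero by Lemma 4.2(3). By (5),
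$$\Big\|\sum_xu_xx-b_uc(S')\Big\|\le(1+100d)\theta,\qquad\Big\|\sum_xv_xx-b_vc(S')\Big\|\le\theta .$$
So $w=b_vu-b_uv$ is nonzero and has $\|\sum_xw_xx\|=O(d^2\theta)$. It witnesses (E1), a contradiction. Now apply Lemma 2.1 with $\ell=4$ and $\Delta=\theta^2/n$. □

### 4.2 High dimensions

The proof in [3] takes a union bound over $4^n$ pairs of sets in order to exclude one relation. We show that a long window contains $r$ independent relations, and that only the first partition of the window is expensive to describe. Rank arguments of this general kind appear in the smoothed analysis of local search for Max-Cut [7]. The difficulty here is that one step can move many points between many clusters.

Consider a window with partitions $\Pi_0,\Pi_1,\dots$, clusters $S_j^t$ and means $c_j^t$. Define
$$w_j^t=\frac{\mathbf 1_{S_j^t}}{|S_j^t|}-\frac{\mathbf 1_{S_j^0}}{|S_j^0|},\qquad\text{so that}\qquad\sum_xw_j^t(x)\,x=c_j^t-c_j^0 .$$
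Let $W_t$ be the span of all $w_j^s$ with $s\le t$. Let $A_t$ be the set of clusters that have changed at least once by time $t$. Put $\ell=(2r)^{3r}$.

**Lemma 4.6.** *We have $|A_t|\le2\dim W_t$ for all $t$. In a window of $\ell$ steps, $\dim W_\ell\ge r$.*

*Proof.* For $j\in A_t$, let $t_j$ be the first time at which $j$ changes, and let $v_j=w_j^{t_j}$. Choose $x_j\in S_j^0$ to be a point that leaves at that time. If none leaves, the cluster grows, and we choose any $x_j\in S_j^0$. In both cases $v_j(x_j)\ne0$.

For $i\ne j$, we have $v_i(x_j)\ne0$ only if $x_j\in S_i^{t_i}$. This is impossible when $t_i<t_j$, and it holds for at most one $i$ with $t_i=t_j$. The matrix $(v_i(x_j))$ is therefore block triangular. In a diagonal block, every row is nonzero and every column has at most two nonzero entries. A column basis of the block must meet every row, so the rank of the block is at least half its size. This proves the first statement.

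Now suppose $\dim W_\ell<r$. The vectors $\mathbf 1_{S_j^t}$ with $j\in A_\ell$ and $t\le\ell$ span a space of dimension at most $|A_\ell|+\dim W_\ell<3r$. Choose fewer than $3r$ coordinates, within the support of this space, that determine its vectors. Each $\Pi_t$ is determined by which clusters of $A_\ell$ contain the corresponding points. This allows at most $(2r)^{3r}=\ell$ partitions, but the window has $\ell+1$ distinct ones. □

**Lemma 4.7.** *Let $\eta=Cn^{-K}r^{-Kr}$ for a sufficiently large constant $K$. With probability at least $1-1/n$, every window of $\ell$ steps has $\|c_j^t-c_j^0\|>\eta$ for some $j$ and $t$.*

*Proof.* Given a window, let $\tau\le\ell$ be the first time at which $\rho=\dim W_\tau$ is at least $r$. Put $A=A_\tau$ and number its clusters $1,\dots,|A|$, where $|A|\le2\rho$. The union $U$ of these clusters is constant up to time $\tau$.

Choose a set $P$ of $\rho$ data points whose coordinates determine the vectors of $W_\tau$. The *record* of the window lists the clusters of $A$ at time 0 and at each time $t\le\tau$ at which $\dim W_t$ increases. There are at most $r$ such increases. The times themselves are not recorded.

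Fix $\rho$, the indices in $P$, and the positions of the points outside $P$. We claim that, over all positions of the points in $P$, the number of possible records is at most
$$(2\rho+1)^n\,n^{O(\rho(r+d))}. \tag{7}$$

There are at most $(2\rho+1)^n$ choices for time 0, and at most $2^\rho$ choices for the sequence of increases. Consider a time $t$ at which the dimension increases by $a$. The earlier part of the record determines the space
$$V=W_{t-1}+\mathrm{span}\{\mathbf 1_{S_j^0}:j\in A\},$$
which has dimension at most $3\rho$.

Let $E=\mathrm{span}\{\mathbf 1_{S_j^t}:j\in A\}$. Since $E\subset V+W_t$, we have $\dim(E\cap V)\ge|A|-a$. A generic vector $v\in E\cap V$ is constant on each $S_j^t$ and takes at least $|A|-a$ values on $U$. It follows that at most $2a$ clusters of $A$ share their level set of $v$ with another cluster of $A$. We describe the clusters at time $t$ in four stages.

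1. Specify the level sets of $v$ in $U$. They are determined by the subspace of $V$ cut out by all the equations $v_x=v_y$, with $x,y\in U$, that $v$ satisfies. At most $3\rho$ of these equations suffice, giving at most $n^{6\rho}$ choices.
2. Specify the level set containing each cluster. There are at most $n^{2\rho}$ choices.
3. Specify the cluster of each point of $P$. There are at most $n^\rho$ choices.
4. Assign the remaining points of the shared level sets. Their positions are fixed, and each joins the nearest of at most $2a$ centers. By the bound on the number of Voronoi partitions [10, 19], there are $n^{O(ad)}$ choices, wherever those centers lie.

There are at most $r$ such times, and their values of $a$ sum to $\rho$. This proves (7).

For each record, select $\rho$ of its vectors $w_j^t$ whose restrictions to $P$ are independent. Each becomes integral after multiplication by an integer at most $n^2$, so the determinant of the restrictions has absolute value at least $n^{-2\rho}$. Only the points of $P$ are still random. By a change of variables and the density bound, the probability that all $\rho$ displacements $c_j^t-c_j^0$ have length at most $\eta$ is at most $(n^2\eta/C)^{\rho d}$.

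Summing over records, over $P$ and over $\rho$, the failure probability is at most
$$\sum_{\rho\ge r}\Big[(2\rho+1)^{n/(\rho d)}\;n^{O(1+r/d)}\;\eta/C\Big]^{\rho d}.$$
The function $(2\rho+1)^{1/\rho}$ is decreasing and $n/d\le r^2$, so the first factor is at most $(2r+1)^r$. If $r\le d$, then $n^{r/d}\le n$. If $r>d$, then $n\le r^3$ and $n^{r/d}\le r^{3r}$. For large $K$ the bracket is therefore at most $1/(2n)$, and the sum is at most $1/n$. □

**Theorem 4.8.** *A $C$-smooth sample has $T(X)\le n^{O(1)}r^{O(r)}/C^2$ with probability at least $1-1/n$.*

*Proof.* If a center travels more than $\eta$ in at most $\ell$ steps, then by (1) and the Cauchy–Schwarz inequality $\phi$ decreases by at least $\eta^2/\ell$. Apply Lemmas 4.7 and 2.1. □

Theorems 4.5 and 4.8 together give Theorem 1.1(1).

### 4.3 Efficient seeding

This subsection is conditional on the following standard assumption. None of the earlier results depends on it.

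**Lattice assumption.** *No family of polynomial-size circuits approximates the shortest independent vectors problem (SIVP) within a polynomial factor, in the worst case, in infinitely many dimensions.*

We use the worst-case to average-case reduction of Ajtai [1] and Micciancio and Regev [14], in the form given by Gentry, Peikert and Vaikuntanathan [9]. Let $m$, $\beta$ and the prime $q$ be polynomially bounded in $h$, with $q\ge\beta\cdot\omega(\sqrt{h\log h})$. Suppose that an efficient algorithm, given a uniform matrix in $\mathbb Z_q^{h\times m}$, finds with inverse-polynomial probability a nonzero integer vector of length at most $\beta$ in its kernel modulo $q$. Then SIVP in dimension $h$ can be efficiently approximated within a polynomial factor. Vafa and Vaikuntanathan [17] earlier connected lattice problems to the balancing of Gaussian vectors, and the argument below is in the same spirit.

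Fix $0<\epsilon<1$ and let $h=\lceil n^\epsilon\rceil$. An *efficient adversary* is a randomized circuit family of size polynomial in $n$ that acts as follows.

1. It chooses $\mu_1,\dots,\mu_n\in\mathbb R^h$.
2. It receives independent Gaussians $y_i$ with means $\mu_i$ and covariance $\sigma^2I$.
3. It appends any further coordinates to the $y_i$, and chooses $k$ and the initial centers.

Numbers are represented in units of $\sigma$, with polynomially many bits and at least $n$ bits after the binary point.

**Theorem 4.9.** *Let $1\le D/\sigma\le n^{O(1)}$. Under the lattice assumption, there is a bound $T_0=O\big(n^{4+\epsilon}\log^4(n)\,(D/\sigma)^2\big)$ with the following property. For every efficient adversary, the probability that the data have diameter at most $D$ and `k-means` takes more than $T_0$ iterations is $n^{-\omega(1)}$.*

*Proof.* Scale so that $\sigma=1$. Choose a prime $q\in[n^5,2n^5]$, and set
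$$p=\frac1{\lceil\log n\rceil},\qquad\beta=\frac q{\sqrt h\log h},\qquad\eta=\frac{p\beta}{2q},\qquad T_0=n+\Big\lceil\frac{n^4D^2}{\eta^2}\Big\rceil .$$
Suppose an adversary succeeds with inverse-polynomial probability for infinitely many $n$.

Take a uniform matrix in $\mathbb Z_q^{h\times(n+h)}$. With probability at least $1/2$ its last $h$ columns form an invertible matrix. Multiplying by the inverse preserves the kernel and gives $[A\mid I]$, where $A$ has uniform columns $a_1,\dots,a_n$.

Choose $u_i$ uniformly in $[0,1)^h$. Sample $y_i$ from its Gaussian distribution conditioned on
$$y_i\equiv p\,(a_i+u_i)/q\pmod{p\mathbb Z^h}.$$
This requires only one-dimensional discrete Gaussian sampling. By Poisson summation, a unit-variance Gaussian modulo $p$ is within $O(e^{-2\pi^2/p^2})=n^{-\omega(1)}$ of uniform in total variation. So the $y_i$ have the required joint distribution up to error $n^{-\omega(1)}$.

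Run the adversary, and then run `k-means` for $T_0$ iterations. This takes polynomial time. If the adversary succeeds, then $\phi\le nD^2$, and so some step decreases $\phi$ by at most $\eta^2/n^3$. Let it change a cluster from $S$ to $S'$. The integer vector $w=|S|\mathbf 1_{S'}-|S'|\mathbf 1_S$ is nonzero, its entries are at most $n$ in absolute value, and by (1),
$$\Big\|\sum_iw_iy_i\Big\|\le|S|\,|S'|\,\|c(S')-c(S)\|\le\eta .$$

The vector $e=\sum_iw_i(qy_i/p-u_i)$ is integral and congruent to $Aw$ modulo $q$. Its length is at most $\beta/2+n^2\sqrt h$, and rounding the $y_i$ changes this estimate by $o(1)$. For large $n$, the vector $(w,-e)$ is thus a nonzero kernel vector of length at most $\beta$. This contradicts the lattice assumption. □

An adversary can itself generate noise in further coordinates and then run any polynomial-time seeding rule. Since $\epsilon$ is arbitrary, this gives the bound stated in the introduction. In particular, take $d=n^{\Omega(1)}$ and $L=\omega(\log n)$ in Theorem 3.1. Almost every sample then has a start with a superpolynomial run, but under the lattice assumption no efficient rule finds one with non-negligible probability.

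## 5 Further Work

Above dimension $n^{1/3}$, our bounds leave the exponent between $r/\log r$ and $r\log r$. Closing this gap would locate the second threshold exactly. It would also be useful to know how few centers suffice for the lower bound, since ours uses many singleton clusters.

Theorem 4.9 needs noise that can be sampled conditionally on its residue. We do not know whether efficient seeding is fast on every smooth distribution, or whether this can be proved for uniformly random seeding without a complexity assumption.

## A k-means trace for Lemma 3.2

We first describe a counter made of switches, and then realize it by data points.

**The counter.** There are layers $\ell=1,\dots,L$, each with switches $i=1,\dots,6$. Layer $\ell$ is in *state* $P_\ell\in\{0,\dots,6\}$ if exactly its first $P_\ell$ switches are on. All states are initially 0. By convention, $P_0=6$ and $P_{L+1}=1$ at all times. Let $Q(P)=P\bmod3$, and let
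$$(t_1,\dots,t_6)=(1,1,-2,1,1,-2),\qquad(\pi_1,\dots,\pi_6)=(0,6,6,0,6,6).$$
Note that $\sum_{i\le P}t_i=Q(P)$.

In each round all switches are updated simultaneously. Switch $p=(\ell,i)$ is set to on exactly when its score
$$s_p=18(P_\ell+1-i)+2t_i\big(Q(P_\ell)-Q(i-1)\big)+180\big(Q(P_{\ell+1})-1\big)+\frac{t_i(P_{\ell-1}-\pi_i)+\frac12}{20}$$
is positive. The second and fourth terms together have absolute value less than 9. If $i=P_\ell+1$ and $Q(P_{\ell+1})=1$, only the fourth term is nonzero. This gives the following rules, and in each of them every score has absolute value at least $1/40$.

| Condition | Next state of layer $\ell$ |
|---|---|
| $Q(P_{\ell+1})=0$ | $0$ |
| $Q(P_{\ell+1})=1$ and $P_\ell\in\{0,2,3,5\}$ | $P_\ell+1$ |
| $Q(P_{\ell+1})=1$ and $P_\ell\in\{1,4\}$ | $P_\ell+1$ if $P_{\ell-1}=6$, otherwise $P_\ell$ |
| $Q(P_{\ell+1})\in\{1,2\}$ and $P_\ell=6$ | $6$ |

Suppose that layers $1,\dots,\ell$ are in state 0, and that $Q(P_{\ell+1})=1$ until $P_\ell$ reaches 6. We claim that $P_\ell$ does reach 6, after at least $2^\ell$ rounds, and that all lower layers are then in state 0 or 6.

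For $\ell=1$ this takes six rounds. For $\ell>1$, the pair $(P_\ell,P_{\ell-1})$ follows the path
$$(0,0)\to(1,0)\rightsquigarrow(1,6)\to(2,6)\to(3,6)\to(4,0)\rightsquigarrow(4,6)\to(5,6)\to(6,6),$$
where each $\rightsquigarrow$ uses the claim for $\ell-1$. At the end of either use, all layers below $\ell$ have $Q=0$. Those below $\ell-1$ therefore reset to 0 in the next round and remain there while $P_{\ell-1}\in\{0,6\}$. This justifies the second use and proves the claim. Taking $\ell=L$ gives at least $2^L$ rounds, each of which changes the state and uses only the rules in the table.

**The data points.** Let $e_*,e_0,e_1,e_2$ be an orthonormal basis of $\mathbb R^4$, and read the index of $e_\ell$ modulo 3. Put $R=60$ and $h=1/1000$. Define *anchors* by $a_0=0$ and $a_\ell=a_{\ell-1}+2hR^\ell e_*$ for $1\le\ell\le L$. The data contain $W$ copies of each anchor, where $W$ is a large constant. Constants hidden below do not depend on $W$, $\ell$ or $L$.

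For each switch $p=(\ell,i)$, add the data point $x_p=\bar x_p+\beta_pe_*$, where
$$\bar x_p=\frac{a_{\ell-1}+a_\ell}2+(-1)^\ell g_p,\qquad g_p=R^\ell(3e_\ell+t_ie_{\ell-1}),$$
and $\beta_p=O(R^\ell/W)$ is chosen below. Cluster $j$ contains the copies of $a_j$. Switch $p$ is on if $x_p$ is in cluster $\ell$, and off if it is in cluster $\ell-1$. The initial centers are the means of the partition with all switches off.

In any partition of this form,
$$c_j=a_j+Z_j/W+O(R^j/W^2),\qquad\text{where }Z_j=\sum_{x_p\text{ in cluster }j}(\bar x_p-a_j).$$
Hence
$$\|x_p-c_{\ell-1}\|^2-\|x_p-c_\ell\|^2=4hR^\ell\beta_p+\frac2WH_p+O(R^{2\ell}/W^2), \tag{8}$$
where $H_p=\langle\bar x_p-a_\ell,Z_\ell\rangle-\langle\bar x_p-a_{\ell-1},Z_{\ell-1}\rangle$.

Turning on a switch $p'$ in layer $\ell'$ adds $\kappa\,(\langle g_p,g_{p'}\rangle+h^2R^{\ell+\ell'})$ to $H_p$. Here $\kappa=2$ if $\ell'=\ell$, $\kappa=1$ if $|\ell'-\ell|=1$, and $\kappa=0$ otherwise. The terms containing $h^2$ total less than $R^{2\ell}/1000$.

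The vectors $g_{p'}$ of the switches that are on in layer $\ell'$ sum to $R^{\ell'}\big(3P_{\ell'}e_{\ell'}+Q(P_{\ell'})e_{\ell'-1}\big)$. The inner products therefore total
$$R^{2\ell}\Big(18P_\ell+2t_iQ(P_\ell)+180\,Q(P_{\ell+1})+\frac{t_iP_{\ell-1}}{20}\Big),$$
with the term of a missing layer omitted when $\ell=1$ or $\ell=L$.

It follows that $H_p$ is within $R^{2\ell}/1000$ of $R^{2\ell}s_p+\gamma_p$, for a number $\gamma_p=O(R^{2\ell})$ that does not depend on the state. Choose $\beta_p=-\gamma_p/(2hR^\ell W)$. Since $|s_p|\ge1/40$, for large $W$ the quantity (8) has the sign of $s_p$ and absolute value at least $R^{2\ell}/(40W)$.

No other center competes for $x_p$. For $j\notin\{\ell-1,\ell\}$, we have
$$\|\bar x_p-a_j\|^2-\|\bar x_p-a_\ell\|^2=\Omega(R^{2\max(j,\ell)}).$$
Replacing $\bar x_p$ by $x_p$ and the anchors by the centers changes this by only $O(R^{2\max(j,\ell)}/W)$. The same estimate keeps each copy of an anchor in its own cluster.

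Thus, for a sufficiently large constant $W$, each iteration of `k-means` performs one round of the counter, with margin $\Omega(1)$. There are $(L+1)W+6L=O(L)$ data points, all within $O(60^L)$ of the origin. Scaling them into the unit ball proves Lemma 3.2. □
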